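# Optimal Correlation Can Be Inconsistent: Bernoulli Trials with Tied Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a proxy for the expected responses of $n$ IID units, the optimal shift-invariant Bernoulli design splits the units into halves whose proxy totals are as close as possible and treats one half at random. We study whether the resulting IPW estimator is consistent when the proxy is imperfect. We assume that the proxy has finite variance and finitely many atoms, that any remaining mass has a bounded density, and that the design chooses uniformly among optimal splits. The estimator is then consistent for all square-integrable outcomes if and only if the atoms lie in an arithmetic progression. For almost every placement of three or more atoms, it is consistent exactly when the mean response is affine in the proxy on those atoms. If a continuous part is also present, the treated fractions at the atoms become uniform on a polytope, which gives an explicit limit law for the unscaled estimation error. These results extend to Euclidean balance of $d$ variables with $d+1$ moments. For a proxy with a growing number $K$ of large strata and rationally independent gaps, we show that with probability tending to one at least $K/(8\log\log n)$ strata are split worse than 60:40. Capping the imbalance among tied units restores consistency under our assumptions, and with a correct proxy the capped design is still at least as good as the optimal stratified design.

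## 1 Introduction

Suppose that we observe covariates $X_i$ for $n$ units, treat half of the units, and estimate the average treatment effect by inverse propensity weighting (IPW). Every unit is to be treated with probability $1/2$, but we may correlate the assignments as we wish. Bai (2022) showed that the design affects the variance only through the imbalance of the index function $g(X_i)=\mathbb E[Y_i(1)+Y_i(0)\mid X_i]$. Cytrynbaum (2023) and Morrison and Owen (2024) identified the best correlation structure: partition the units so that the two totals of $g$ are as close as possible, and let one coin decide which part is treated. Similar proposals to optimize balance appear in Bertsimas et al. (2015), Kasy (2016) and Kallus (2018).

In practice, $g$ must be replaced by a proxy $h$. The estimator remains unbiased, and one might expect an imperfect proxy to cost only some efficiency, as it does for matched pairs. In this paper, we ask whether the estimator is even consistent.

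The difficulty is visible in a small example. Let $X$ take the values $1,2,3$ on $101$, $100$ and $99$ units, and let $h(X)=\log X$. The optimal design treats either $92$ or $8$ of the $100$ units with $X=2$. It does so because $2^{84}$ is close to $3^{53}$. Strata of odd size rule out exact balance, so the optimizer solves a Diophantine approximation problem, and good approximations require large integers.

First, we give an exact criterion for proxies with finitely many atoms and an otherwise regular distribution. The optimal design is consistent for all square-integrable outcomes if and only if the differences between atoms generate a discrete group. When this fails, an arbitrarily small error in the proxy can make the estimator inconsistent. For discrete scalar proxies we also bound the imbalance from below, for both fixed and growing numbers of strata.

We then describe the failure for almost every placement of the atoms. With three or more atoms, a scalar proxy gives a consistent estimator only if it is correct on the atoms up to an affine map. Adding untied units does not help. When they are present, the vector of stratum imbalances, divided by $n$, becomes uniform over all values compatible with balance of the proxy. Finally, we show that a simple constraint removes the problem.

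The fragility of optimized designs has mainly been studied through worst-case bounds. Kallus (2018, Example 1) constructs, for each sample size, covariates and outcomes on which minimizing the Mahalanobis distance gives a non-vanishing variance. Kallus (2021), Kapelner et al. (2021) and Morrison and Owen (2024, Theorem 3) show that a single partition is vulnerable to responses aligned with it, and Cytrynbaum (2026) develops randomized alternatives with uniform guarantees. In these negative results the unfavorable responses are tailored to the realized covariates. In our inconsistency theorems, the population and the proxy are fixed before IID sampling, and the optimizer creates the alignment itself. On the positive side, Kallus (2018) obtains consistency by balancing a class of functions rich enough to approximate $g$. Morrison and Owen (2024) prove a central limit theorem under the assumption that the imbalance of $g$ is $o_p(\sqrt n)$. Our results show that this imbalance can be of order $n$.

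Our proofs borrow three ideas. The second moment method for optimal partitions is due to Karmarkar et al. (1986); see also Borgs et al. (2001) and Costello (2009). Our translation arguments are in the spirit of Samorodnitsky and Shen (2013), who study where a stationary process attains its supremum. Theorem 4 uses the correspondence of Dani (1985) between Diophantine approximation and flows on lattices.

Section 2 gives our notation and assumptions. Section 3 presents the consistency criterion, the lower bounds and the corrected design. Section 4 gives the limit law and the result for almost every proxy, and Section 5 works through the example above. All proofs are in Appendix A.

## 2 Setup

The triples $(Y_i(1),Y_i(0),X_i)$ are IID with $\mathbb E[Y_i(z)^2]<\infty$, and the target is $\tau=\mathbb E[Y_i(1)-Y_i(0)]$. We take $n$ to be even and code the treatment $Z_i$ by $s_i=2Z_i-1$. The IPW estimator is
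$$\hat\tau_n=\frac2n\sum_{i=1}^n s_iY_i(Z_i).$$
For any design with $\mathrm{Bern}(1/2)$ marginals, Lemma 1 of Morrison and Owen (2024) gives
$$\mathrm{Var}(\hat\tau_n\mid X)=\frac{2}{n^2}\sum_{i=1}^n\sum_{z=0}^1\mathrm{Var}(Y_i(z)\mid X_i)+\frac1{n^2}\,\mathbb E\Big[\Big(\sum_{i=1}^n s_ig(X_i)\Big)^2\,\Big|\,X\Big].\tag{1}$$

Let $H_i=h(X_i)\in\mathbb R^d$ for a fixed function $h$. When $d=1$, $h$ is a proxy for $g$. Larger $d$ allows several variables to be balanced at once.

**Definition 1.** The *optimal design* draws $s$ uniformly from the minimizers of the Euclidean norm $\|\sum_i s_iH_i\|$ over all $s\in\{-1,1\}^n$ with $\sum_is_i=0$. We write $D_n$ for the minimum.

The set of minimizers is symmetric, so every unit is treated with probability $1/2$. For $d=1$ this is the shift-invariant design of Morrison and Owen (2024), with a uniform choice among optimal partitions. Any fixed positive definite quadratic form is covered by transforming $h$ linearly.

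**Assumption 1.** The law of $H_i$ is $\sum_{k=1}^Kp_k\delta_{a_k}+p_0\nu$. Here $0\le K<\infty$, the atoms $a_k$ are distinct, $p_1,\dots,p_K>0$ and $p_0\ge0$. The distribution $\nu$ has a bounded density on $\mathbb R^d$ and a finite moment of order $d+1$.

Categorical covariates give $p_0=0$. Censored or zero-inflated covariates give scalar proxies with both atoms and a continuous part.

We call $\{i:H_i=a_k\}$ the $k$th *stratum* and let $n_k$ be its size. The remaining $n_0$ units are *untied*. The *imbalance vector* $m\in\mathbb Z^K$ has entries
$$m_k=\sum_{i:H_i=a_k}s_i.$$
Complete randomization has $m_k=O_p(\sqrt n)$. For $d=1$, pairing adjacent units after sorting on $H_i$ gives $|m_k|\le2$.

Let $\bar g(y)=\mathbb E[Y_i(1)+Y_i(0)\mid H_i=y]$. We have $2s_iY_i(Z_i)=Y_i(1)-Y_i(0)+s_i(Y_i(1)+Y_i(0))$, and our designs use the data only through $H_1,\dots,H_n$. Chebyshev's inequality therefore gives
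$$\hat\tau_n-\tau=\sum_{k=1}^K\frac{m_k}{n}\,\bar g(a_k)+\frac1n\sum_{i\text{ untied}}s_i\,\bar g(H_i)+O_p(n^{-1/2}).\tag{2}$$
We call $\hat\tau_n$ *consistent* if $\hat\tau_n\to\tau$ in probability, and *inconsistent* otherwise.

Finally, write $Au=\sum_ku_ka_k$ for $u\in\mathbb R^K$, and define
$$\mathbb Z_0^K=\Big\{u\in\mathbb Z^K:\sum_ku_k=0\Big\},\qquad \Lambda=\{Au:u\in\mathbb Z_0^K\}.$$
Thus $\Lambda$ is the additive group generated by the differences between atoms. Its rank $r$ is the dimension of their span over $\mathbb Q$.

## 3 Consistency of the optimal design

### 3.1 An arithmetic criterion

Our first result determines when the optimal design is consistent without any model for the responses.

**Theorem 1.** *Under Assumption 1 and the optimal design, the following are equivalent.*

*(a) $\hat\tau_n$ is consistent for every distribution of square-integrable potential outcomes.*

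*(b) $m/n\to0$ in probability.*

*(c) $\Lambda$ is a discrete subset of $\mathbb R^d$.*

*If these fail, there is a $k$ such that $\hat\tau_n$ is inconsistent whenever $\bar g(y)=\beta^\top y+\epsilon\mathbf 1\{y=a_k\}$ with $\beta\in\mathbb R^d$ and $\epsilon\ne0$.*

For $d=1$, condition (c) says that the atoms lie in an arithmetic progression, or equivalently that $r\le1$. For a covariate with support $\{1,2,3\}$, balancing $X$ or $X^2$ is always consistent, while balancing $\log X$ or $\sqrt X$ is not. These four proxies give the same matched-pair design.

With $d=1$ and $\beta=1$, the last statement concerns a proxy whose error is at most $|\epsilon|$ everywhere. The resulting estimation error is proportional to $\epsilon$, but it does not vanish as the experiment grows.

### 3.2 Size of the imbalance

For a discrete scalar proxy, the imbalance can be bounded below with constants that do not depend on where the atoms lie.

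**Theorem 2.** *Consider the optimal design with $d=1$ and $p_0=0$.*

*(a) If the law of $H_i$ is fixed and $r\ge2$, then for every $b<1/3$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(|m_k|>b\,n_k\text{ for some }k\big)\ge1-2^{1-r}.$$

*(b) Let the law of $H_i$ vary with $n$, with $K\to\infty$, $\min_knp_k\to\infty$ and $r=K-1$. Then with probability tending to one,*
$$\#\{k:|m_k|>n_k/5\}\ \ge\ \frac{K}{8\log\log n}.$$

Part (a) says that some stratum is likely to be split about $2:1$ or worse. Part (b) counts the strata split worse than $60:40$. Both bounds hold however one chooses among minimizers.

To see the effect on the variance, take $K=\lfloor n^\gamma\rfloor$ equally likely atoms in $[0,1]$, with $0<\gamma<1$ and $r=K-1$. Let $g=a_k+\epsilon\zeta_k$ on stratum $k$, where the $\zeta_k$ are independent fair signs. Averaged over these signs, the last term of (1) is at least $\epsilon^2n^{-2}\sum_km_k^2$. With probability tending to one every $n_k$ exceeds $n/(2K)$, so by part (b) this is at least a constant times
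$$\frac{\epsilon^2}{K\log\log n}.$$
Complete randomization gives $O(1/n)$. As in a cluster randomized trial, the precision of the optimal design is limited by the number of strata.

### 3.3 A capped design

These results suggest forbidding large imbalances among tied units.

**Definition 2.** The *capped design* is defined as in Definition 1, with the added constraint that the signs of any set of all units sharing one value of $H_i$ sum to at most $2$ in absolute value.

**Proposition 1.** *Under Assumption 1, the capped design has the following properties.*

*(a) $\hat\tau_n$ is consistent for all square-integrable potential outcomes.*

*(b) If $d=1$, then $(\sum_is_iH_i)^2\le\sum_{j=1}^{n/2}(H_{(2j)}-H_{(2j-1)})^2$, where the $H_{(j)}$ are the order statistics.*

*(c) If $p_0>0$, then $\|\sum_is_iH_i\|=2^{-p_0n/d+o_p(n)}$. The same is true of the optimal design.*

When $h=g$, part (b) and (1) show that the capped design has variance no larger than that of the optimal stratified design of Bai (2022). By part (c), the cap does not change the exponential rate of balance when untied units are present.

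## 4 Asymptotic behavior

We now identify the limit of the estimation error. Define
$$V=\Big\{x\in\mathbb R^K:\sum_kx_k=0,\ Ax=0\Big\},\qquad \mathcal P=\{x\in V:|x_k|\le p_k\text{ for all }k\}.$$
The polytope $\mathcal P$ contains the limiting values of $m/n$ for which the tied units are balanced both in number and in $h$. We need to exclude atoms with extraordinarily accurate integer relations.

**Assumption 2.** We have $Au\neq0$ for all nonzero $u\in\mathbb Z_0^K$, and as $t\to\infty$,
$$\min\big\{\|Au\|:u\in\mathbb Z_0^K,\ 0<\max_k|u_k|\le t\big\}\ge e^{-o(t)}.$$

This holds for Lebesgue almost every $(a_1,\dots,a_K)$, as we check in the proof of Theorem 4.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $p_0>0$. Let $U$ be uniform on $\mathcal P$. Under the optimal design,*
$$\frac mn\xrightarrow{\ \mathrm d\ }U\qquad\text{and}\qquad\hat\tau_n-\tau\xrightarrow{\ \mathrm d\ }\sum_{k=1}^KU_k\,\bar g(a_k).$$

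The error in Theorem 3 is not multiplied by $\sqrt n$. Its limit has a density unless $\bar g$ agrees with an affine function on the atoms. For a scalar proxy with three atoms, that density is uniform on an interval.

The uniform law has a simple explanation. Randomization weights an imbalance vector by the number of assignments that produce it, and these binomial weights concentrate at $m=O(\sqrt n)$. An optimizer gains nothing by permuting tied units. Each imbalance vector gives it just one chance to offset a given assignment of the untied units, so the binomial weights disappear.

Theorem 1 shows that some responses are unfavorable. Our last result shows that, for almost every proxy, all responses outside the working model on the atoms are unfavorable. It allows $p_0=0$.

**Theorem 4.** *Fix $K\ge d+2$. For Lebesgue almost every $(a_1,\dots,a_K)$, the following holds for all laws satisfying Assumption 1 with these atoms and all square-integrable potential outcomes. Under the optimal design, $\hat\tau_n$ is consistent if and only if there are $\alpha\in\mathbb R$ and $\beta\in\mathbb R^d$ with $\bar g(a_k)=\alpha+\beta^\top a_k$ for every $k$.*

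## 5 A worked example

Return to $h(X)=\log X$ with $(n_1,n_2,n_3)=(101,100,99)$. The optimal design minimizes $|m_2\log2+m_3\log3|$, where $m_2$ is even and $m_3$ is odd. Two consecutive convergents of $\log_23$ are $84/53$ and $485/306$. Hence $\pm(84,-53)$ are the only minimizers among all integer pairs with $0<|m_3|<306$. They are feasible, so $m=\pm(-31,84,-53)$.

The table gives root mean square imbalances, computed directly from each design.

| Design | Imbalance $\sum_is_iH_i$ | Imbalance $m_2$ |
|---|---|---|
| Complete randomization | 7.9 | 8.2 |
| Matched pairs | 0.80 | 1.4 |
| Capped | 0.29 | 2 |
| Optimal | 0.0021 | 84 |

Suppose that $Y_i(0)=Y_i(1)=\mathbf 1\{X_i=2\}$, so that treatment has no effect. The optimal design reports $\hat\tau_n=\pm0.56$, about ten times the standard error under complete randomization.

Floating point numbers lie in an arithmetic progression, so one may ask whether rounding removes the problem. Take $d=1$, $p_0=0$ and $\gamma>0$. For almost all atoms, bound (6) in Appendix A separates the optimal objective value from every other by at least a constant times $n^{2-K-\gamma}$. Rounding errors of size $o(n^{1-K-\gamma})$ therefore leave the optimal imbalance vector unchanged. With few strata, this is a mild level of precision. With many strata or with untied units, exact optimization is far more demanding, and our results do not describe a solver that stops early.

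## A Proofs

For $u\in\mathbb R^K$, write $|u|=\max_k|u_k|$ and $|u|_p=\max_k|u_k|/p_k$. Let $\mathbf n=(n_1,\dots,n_K)$. Congruences are coordinatewise modulo $2$. Positive constants $c$ and $C$ depend only on the law of $H_i$ and may change from line to line.

Comparison with any fixed balanced assignment shows that $D_n=O_p(\sqrt n)$.

When $p_0=0$, the design minimizes $\|Am\|$ over the *feasible* vectors, namely those $m\in\mathbb Z_0^K$ with $m\equiv\mathbf n$ and $|m_k|\le n_k$. In this case, for every $\pi\in\mathbb Z_0^K$,
$$\mathbb P(\mathbf n\equiv\pi)=2^{-K}\sum_{e\in\{-1,1\}^K}\Big(\prod_ke_k^{\pi_k}\Big)\Big(\sum_ke_kp_k\Big)^n\to2^{1-K},\tag{3}$$
because only the two constant vectors $e$ contribute in the limit.

### A.1 The untied units

We use the following conventions whenever $p_0>0$. Translating $h$ changes neither the designs nor $\Lambda$ and $V$, so we assume that $\nu$ has mean zero. We condition on the stratum labels of the units, along a sequence with $n_k/n\to p_k$ for $0\le k\le K$. Conditional limits then give unconditional ones by dominated convergence. We number the untied units $1,\dots,n_0$, so that $H_1,\dots,H_{n_0}$ are IID from $\nu$.

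Reversing all signs if necessary, we take $s_1=1$, and we now write $s$ for the signs of the untied units only. Let $W_s=\sum_{i\le n_0}s_iH_i$. A *candidate* is a pair $(s,m)$ with $m\in\mathbb Z^K$, $m\equiv\mathbf n$ and $\sum_is_i+\sum_km_k=0$. Its *value* is
$$v_H(s,m)=\|Am+W_s\|.$$
It is *feasible* if $|m_k|\le n_k$ for all $k$.

**Lemma 1.** *Let $f_j$ be the density of $j^{-1/2}\sum_{i\le j}\pm H_i$ for any fixed signs. Let $\varphi$ be the centered Gaussian density with the covariance of $\nu$. Uniformly in the signs, $\sup_y|f_j(y)-\varphi(y)|\to0$, and $f_j(y)\le C(1+\|y\|)^{-d-1}$ for $j\ge2$.*

*Proof.* A bounded density has a square-integrable characteristic function. The first claim is then the local limit theorem for densities (Feller, 1971, Section XV.5). Its proof by Fourier inversion is uniform in the signs, since these affect neither the modulus of the characteristic function nor its second-order expansion at zero. In particular, the $f_j$ are uniformly bounded.

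For the second claim, split the sum into two independent halves $S$ and $S'$. If $S+S'=y\sqrt j$, then one half has norm at least $\|y\|\sqrt j/2$. Bounding the density of the other half gives
$$f_j(y)\le C\,\mathbb P\big(\|S\|\ge\|y\|\sqrt j/2\big)+C\,\mathbb P\big(\|S'\|\ge\|y\|\sqrt j/2\big).$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E\|S\|^{d+1}\le Cj^{(d+1)/2}$, and likewise for $S'$. Markov's inequality finishes the proof. ∎

Call a pair $s\ne s'$ *typical* if $|\sum_is_is_i'|\le n^{2/3}$. For any $s\ne s'$, the vectors $(W_s+W_{s'})/2$ and $(W_s-W_{s'})/2$ are signed sums over disjoint nonempty sets of units. Hence $(W_s,W_{s'})$ has a density bounded by $C$. We record three consequences.

**(F1)** For typical pairs, the density of $(W_s,W_{s'})/\sqrt{n_0}$ at $(y,y')$ converges uniformly to $\varphi(y)\varphi(y')$. It is also at most $C(1+\|y+y'\|)^{-d-1}(1+\|y-y'\|)^{-d-1}$. Both statements follow from Lemma 1, since each of the two sets has $(1/2+o(1))n_0$ units.

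**(F2)** Consider pairs of candidates with $|m|,|m'|\le4n$ for which $s\ne s'$ is not typical. The expected number of such pairs with both values at most $\delta$ is at most $(2^{n_0}\delta^d)^2n^Ce^{-cn^{1/3}}$. This follows from the density bound and Hoeffding's inequality.

**(F3)** Almost surely, two candidates have equal values only if $s=s'$ and $Am=Am'$. If $s\ne s'$, this holds because a joint density exists. If $s=s'$ and $Am\neq Am'$, equality confines $W_s$ to a hyperplane.

**Lemma 2.** *Let $\mathcal F$ be a nonrandom family of at least $2^{n_0}/n$ candidates with $|m|\le4n$ and $\|Am\|\le C\sqrt n$. Let $0<\delta\le1$, and suppose that distinct members with the same $s$ satisfy $\|A(m-m')\|>2\delta$. Then*
$$\mathbb P(\text{no member of $\mathcal F$ has value at most }\delta)\le\frac{C}{|\mathcal F|(\delta/\sqrt n)^d}+o(1).$$

*Proof.* Let $N$ count the members with value at most $\delta$. Since $\varphi$ is bounded below on bounded sets, Lemma 1 gives $\mathbb EN\ge c|\mathcal F|(\delta/\sqrt n)^d$.

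Two distinct members with the same $s$ cannot both be counted. For typical pairs, (F1) shows that the joint probability is $1+o(1)$ times the product of the marginal probabilities. By (F2), the other pairs contribute $o((\mathbb EN)^2)$ to $\mathbb EN^2$. Thus $\mathrm{Var}(N)\le\mathbb EN+o((\mathbb EN)^2)$, and Chebyshev's inequality applies. ∎

**Lemma 3.** *Let $p_0>0$, and let $D$ be the value attained by either the optimal or the capped design. With probability tending to one, $n^{-K-1}\le2^{n_0}D^d\le n^{d+1}$. Moreover, for every $\nu$-integrable $f$,*
$$\frac1n\sum_{i\le n_0}s_if(H_i)\xrightarrow{\ p\ }0.$$

*Proof.* Fix $m^0\in\{0,1\}^K$ with $m^0\equiv\mathbf n$. There are at least $c2^{n_0}/\sqrt n$ candidates of the form $(s,m^0)$, and both designs allow all of them. Lemma 2 with $\delta^d=2^{-n_0}n^{d+1}$ gives the upper bound on $D$.

There are at most $(n+1)^K2^{n_0}$ feasible candidates. Given $H_2,\dots,H_{n_0}$, each has value at most $t$ with probability at most $Ct^d$. A union bound gives the lower bound on $D$.

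For the last claim, truncation and the law of large numbers reduce us to $|f|\le1$. Condition on $H_2,\dots,H_{n_0}$. By Hoeffding's inequality, at most $2^{n_0}e^{-\epsilon^2n/2}$ vectors $s$ satisfy $|\sum_{i\ge2}s_if(H_i)|>\epsilon n$. The probability that one of them belongs to a feasible candidate of value at most $\delta$ is therefore at most $C(n+1)^Kn^{d+1}e^{-\epsilon^2n/2}$, which tends to zero. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Equation (2) and Lemma 3 show that (b) implies (a).

If (b) fails, then $m_k/n$ does not tend to zero in probability for some $k$. For $\bar g(y)=\beta^\top y+\epsilon\mathbf 1\{y=a_k\}$, equation (2) and $D_n=O_p(\sqrt n)$ give $\hat\tau_n-\tau=\epsilon m_k/n+o_p(1)$. So (a) fails, and the last statement of the theorem holds. It remains to show that (b) and (c) are equivalent.

*Case 1: $\Lambda$ is discrete.* Put $\tilde Au=(\sum_ku_k,Au)$. Lemma 3, applied to the constant and coordinate functions, together with $D_n=O_p(\sqrt n)$ gives $\tilde Am=o_p(n)$. When $p_0=0$, the bound on $D_n$ suffices.

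The group $\tilde A\mathbb Z^K$ is discrete, because its first coordinate is an integer and its elements with first coordinate zero form $\{0\}\times\Lambda$. It therefore has a $\mathbb Z$-basis that is linearly independent over $\mathbb R$. Hence each of its elements $y$ has an integer preimage of size at most $C\|y\|$. Apply this to $\tilde A(m-m^0)/2$, where $m^0\in\{0,1\}^K$ and $m^0\equiv\mathbf n$. We obtain $m'\equiv\mathbf n$ with
$$\tilde Am'=\tilde Am\qquad\text{and}\qquad|m'|\le C(1+\|\tilde Am\|).$$

Condition on the sample, on the signs of the untied units, and on $\tilde Am=y$. Every assignment of the tied units with $\tilde Am=y$ is then a minimizer. Their signs are thus distributed as independent fair signs conditioned on $\tilde Am=y$.

Suppose that $\|y\|\le\gamma n$ for a small $\gamma>0$ and that every $n_k\ge np_k/2$. We use the standard bound
$$2^{-N}\binom{N}{(N+j)/2}\ge\frac{e^{-j^2/N}}{N+1}.$$
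For large $n$, it shows that fair signs produce $m'$ with probability at least $(n+1)^{-K}e^{-C\gamma^2n}$. They produce $|m|>\epsilon n$ with probability at most $2Ke^{-\epsilon^2n/2}$. The second bound divided by the first tends to zero if $\gamma$ is small relative to $\epsilon$. This proves (b).

*Case 2: $\Lambda$ is not discrete and $p_0=0$.* Take nonzero $\lambda_j\in\Lambda$ tending to zero. Since $\Lambda$ is a free abelian group, we may halve each $\lambda_j$ until $\lambda_j\notin2\Lambda$. Write $\lambda_j=Au^j$ with $u^j\in\mathbb Z_0^K$, and pass to a subsequence on which all $u^j$ are congruent to $\pi=u^1$.

Every $u\in\mathbb Z_0^K$ with $u\equiv\pi$ has $Au\in\lambda_1+2\Lambda$, so $Au\ne0$. Consequently the nonincreasing function
$$\psi(t)=\min\{\|Au\|:u\in\mathbb Z_0^K,\ u\equiv\pi,\ |u|_p\le t\}$$
is positive and tends to zero. Thus $\psi(n/2)<\psi(n/4)$ for infinitely many powers of two $n$.

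By (3), with probability tending to $2^{1-K}$ we have $\mathbf n\equiv\pi$ and every $n_k\ge np_k/2$. On this event $\|Am\|\le\psi(n/2)$. Along the subsequence above this forces $|m|_p>n/4$, so (b) fails.

*Case 3: $\Lambda$ is not discrete and $p_0>0$.* Take nonzero $\lambda_j\in\Lambda$ tending to zero, and let $u=u^j\in\mathbb Z_0^K$ minimize $|u|$ subject to $Au=\lambda_j$. Then $|u^j|\to\infty$. Put $\kappa=\min_kp_k/8$, and choose even sample sizes $n$ with $\kappa n/2<|u|\le\kappa n$.

Let $E$ be the set of samples for which some optimal candidate has $|m|\le\kappa n/2$. Let $H'$ be the sample $H$ with $H_1$ replaced by $H_1+2Au$, so that
$$v_{H'}(s,m)=v_H(s,m+2u).$$
Translation is continuous in $L^1$, and hence $\mathbb P(H'\in E)=\mathbb P(H\in E)+o(1)$.

Suppose that $H$ and $H'$ both lie in $E$, with corresponding optimal candidates $(s,m)$ and $(s',m')$. For large $n$, both $(s',m'+2u)$ and $(s,m-2u)$ are feasible. Therefore
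$$v_H(s,m)\le v_H(s',m'+2u)=v_{H'}(s',m')\le v_{H'}(s,m-2u)=v_H(s,m).$$
Outside the null event in (F3), it follows that $s=s'$ and $A(m-m')/2=\lambda_j$. But $(m-m')/2\in\mathbb Z_0^K$ has size at most $\kappa n/2<|u|$, contradicting the choice of $u$.

The events $H\in E$ and $H'\in E$ are thus almost surely disjoint. So $\mathbb P(H\in E)\le1/2+o(1)$ along the chosen sample sizes, and (b) fails. ∎

**Proof of Theorem 2.** Both parts use the following observation. Suppose that $m$ is optimal, $Au\neq0$, and $m\pm2u$ are both feasible. Then
$$|Am|\le|Au|,\tag{4}$$
since otherwise one of $m\pm2u$ would have a strictly smaller objective.

(a) Choose $b'$ with $\max(b,0)<b'<1/3$, and let $R=\{u\in\mathbb Z_0^K:|u|_p\le b'n\}$. Let $\eta$ be the smallest positive value of $Au$ on $R$. It exists for large $n$ and is nonrandom.

With probability tending to one, $bn_k\le b'np_k\le n_k/3$ for all $k$. If also $|m_k|\le bn_k$ for all $k$, then $m\in R$, and $m\pm2u$ is feasible for every $u\in R$. By (4) and the definition of $\eta$, we get $Am\in\{0,\eta,-\eta\}$. So $Am$ lies in one of two prescribed classes of $\Lambda/2\Lambda$.

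The class of $Am$ is the image of the parity vector of $\mathbf n$ under the surjective homomorphism $\mathbb Z_0^K/2\mathbb Z_0^K\to\Lambda/2\Lambda$. By (3), it is asymptotically uniform over the $2^r$ classes. This proves (a).

(b) We first isolate some independent parity bits. For $j\le\lfloor K/2\rfloor$, condition on $t_j=n_{2j-1}+n_{2j}$ and $l_j=\lfloor n_{2j-1}/2\rfloor$. The parities of the $n_{2j-1}$ are then independent, with odds
$$\frac{(t_j-2l_j)\,p_{2j-1}}{(2l_j+1)\,p_{2j}}.$$
Since $\min_knp_k\to\infty$, Chebyshev's inequality shows that each of these odds lies in $[1/2,2]$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, at least $K/3$ of them do so with probability tending to one. In that case every value of $\mathbf n$ has conditional probability at most $(2/3)^{K/3}$.

Put $N_{2j-1}=2l_j+1$ and $N_{2j}=t_j-2l_j$, and put $N_K=n_K$ if $K$ is odd. These numbers are fixed by the conditioning, and $n_k\in\{N_k-1,N_k\}$. So $\mathbf n$ is determined by its parities, and $m\in\mathbb Z_0^K$ is feasible exactly when $m\equiv\mathbf n$ and $|m_k|\le N_k$ for all $k$.

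Partition the integers $x\in[-N_k,N_k]$ into intervals. The *central* interval is $|x|\le N_k/5$. On each side of it, the endpoint forms its own interval, and the other points are grouped by the integer $i\ge0$ for which
$$(3/2)^i\le N_k-|x|<(3/2)^{i+1}.$$
There are at most $w=4+5\log(n+1)$ noncentral intervals. Any $x,y,z$ in the same interval satisfy $|x+2(y-z)|\le N_k$. A *cell* is a product of one interval for each $k$.

We claim that a cell contains an optimal vector for at most three values of $\mathbf n$. Choose one such vector for each value of $\mathbf n$ that has one, and suppose that there are at least two. They are distinct because their parities differ. Their images under $A$ are distinct because $r=K-1$. Let $u$ be a difference of two of them with the smallest positive image $\eta=Au$. For each chosen $m$, the vectors $m\pm2u$ are feasible for the same $\mathbf n$, so (4) gives $|Am|\le\eta$. The interval $[-\eta,\eta]$ holds at most three $\eta$-separated points, which proves the claim.

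Let $\beta=1/(8\log\log n)$. The number of cells with at most $\beta K$ noncentral coordinates is at most
$$\sum_{j\le\beta K}\binom Kjw^j\le(ew/\beta)^{\beta K}=e^{(1/8+o(1))K}.$$
The probability that an optimal vector lies in one of these cells is therefore at most
$$o(1)+3e^{(1/8+o(1))K}(2/3)^{K/3}.$$
This tends to zero because $\frac13\log\frac32>\frac18$. Every noncentral coordinate satisfies $|m_k|>N_k/5\ge n_k/5$, so (b) follows. ∎

**Proof of Proposition 1.** The constraint can always be met by pairing units within strata, pairing the remainder arbitrarily, and giving each pair opposite signs. Part (a) follows from (2), Lemma 3 and $|m_k|\le2$. Part (c) follows from Lemma 3.

For (b), sort the units and pair adjacent ones. Each stratum has at most two units paired outside it, so every assignment with opposite signs within pairs satisfies the cap. The average of $(\sum_is_iH_i)^2$ over these assignments is the right side of (b), and the minimum is no larger. ∎

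### A.3 Proofs for Section 4

**Proof of Theorem 3.** By (F3) and Assumption 2, all candidates almost surely have distinct values. Let $(s^*,m^*)$ be the optimal feasible candidate. The imbalance vector of the design is $m^*$ times an independent fair sign. Since $U$ is symmetric, it suffices to show that $m^*/n\to U$ in distribution. The limit of $\hat\tau_n-\tau$ then follows from (2) and Lemma 3.

Lemma 3 gives $\sum_km_k^*=o_p(n)$ and $Am^*=o_p(n)$. So every subsequential limit law $\rho$ of $m^*/n$ is supported on $\mathcal P$. Let $q=\dim V$. There is nothing more to prove if $q=0$, so assume $q\ge1$. We will show that $\rho$ puts no mass on the boundary of $\mathcal P$ and is translation invariant in its interior.

*Step 1: counting.* Put $M=n^q(\sqrt n)^{K-1-q}$. Fix an integer $\ell$ and a cube in $\mathbb R^d$ of side $\sqrt n$. Consider the integer vectors $m$ with $|m|\le4n$, $\sum_km_k=\ell$ and $Am$ in the cube. Within their hyperplane, they range over distances $O(n)$ in the $q$ directions of $V$ and $O(\sqrt n)$ in the other $K-1-q$ directions. So there are at most $CM$ of them.

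Now let $\delta\le1$, and sum the density bounds of Lemma 1 and (F1) over a tiling by such cubes. For each $s$, and for each typical pair $(s,s')$, we obtain
$$\begin{aligned}\sum_m\mathbb P\big(v_H(s,m)\le\delta\big)&\le CM(\delta/\sqrt n)^d,\\ \sum_{m,m'}\mathbb P\big(v_H(s,m)\le\delta,\ v_H(s',m')\le\delta\big)&\le CM^2(\delta/\sqrt n)^{2d}.\end{aligned}\tag{5}$$
The sums run over candidates with $|m|,|m'|\le4n$.

Conversely, each $s$ with $|\sum_is_i|\le\sqrt n$ belongs to at least $cM$ feasible candidates with $\|Am\|\le C\sqrt n$. To obtain them, start from one candidate with $|m|=O(\sqrt n)$ and add $2u$, where $u\in\mathbb Z_0^K$ has $|u|\le cn$ and lies within $\sqrt n$ of $V$. A fraction of all $s$ that is bounded away from zero satisfies $|\sum_is_i|\le\sqrt n$.

*Step 2: the nearly optimal candidates.* Fix $L\geq1$, a small $\theta>0$ and a positive integer $J$. Define $\delta$ by
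$$2^{n_0}M(\delta/\sqrt n)^d=L.$$
Call a candidate *good* if $|m|\le4n$ and its value is at most $\delta$. Since $\delta$ is exponentially small, Assumption 2 implies for large $n$ that $\|A(m-m')\|>2\delta$ for distinct candidates with the same $s$ and $|m|,|m'|\le4n$. In particular, distinct good candidates have distinct $s$.

Let $G$ be the event on which all of the following hold.

1. Some feasible candidate is good.
2. No good candidate has $\big||m_k|-n_k\big|\le3\theta n$ for any $k$.
3. Any two distinct good candidates satisfy $|\sum_{i\le J}s_is_i'|\le\theta J$.

By Lemma 2 and the family constructed in Step 1, the first condition fails with probability at most $C/L+o(1)$.

For the second, we bound the expected number of offending candidates. Those with $|\sum_is_i|>n^{2/3}$ contribute $o(1)$, by (5) and Hoeffding's inequality. Those with $\|Am\|>n^{2/3}$ contribute $o(1)$, because they come from the tail of the convergent sum over cubes. For the rest, $m/n$ is within $o(1)$ of its orthogonal projection $x$ onto $V$. Thus $|x|\le5$ and $\big||x_k|-p_k\big|\le4\theta$ for some $k$. For small $\theta$, these $x\in V$ form a finite union of slabs of total volume $O(\theta)$. The count $CM$ per cube in Step 1 therefore improves to $C\theta M$, and the second condition fails with probability at most $CL\theta+o(1)$.

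By Chebyshev's inequality, at most a fraction $1/(\theta^2J)$ of the pairs $(s,s')$ violate the third condition. Using (5) for typical pairs and (F2) for the others, we conclude that
$$\limsup_{n\to\infty}\mathbb P(G^c)\le\varepsilon:=C\Big(\frac1L+L\theta+\frac{L^2}{\theta^2J}\Big).$$
We can make $\varepsilon$ arbitrarily small by choosing $L$, then $\theta$, then $J$. On $G$, the optimal candidate is good and has $|m_k^*|<n_k-3\theta n$ for all $k$. Hence $\rho$ is concentrated on $O\cap V$, where $O=\prod_k(-p_k,p_k)$.

*Step 3: moving the optimum.* Fix $x\in V$ with $|x|\le2$. There are vectors $u=u_n\in\mathbb Z_0^K$ with
$$2Ju/n\to x\qquad\text{and}\qquad Au\to0.$$
Indeed, a linear flow on a torus returns to each neighborhood of zero with bounded gaps. So there are $t_n=n/(2J)+o(n)$ for which the distance from $t_nx$ to $\mathbb Z^K$ tends to zero. For large $n$, the nearest integer vector has the stated properties.

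For $\pi\in\{-1,1\}^J$ with $\pi_1=1$, let $T_\pi H$ be the sample in which $H_i$ is replaced by $H_i-2\pi_iAu$ for $i\le J$. Since $J$ is fixed and $Au\to0$, the total variation distance between the laws of $T_\pi H$ and $H$ tends to zero. The map
$$\Phi(s,m)=\Big(s,\ m+2u\sum_{i\le J}s_i\pi_i\Big)$$
is a bijection of the candidates, and $v_{T_\pi H}(\Phi(s,m))=v_H(s,m)$.

Suppose that $G$ holds, that $s^*$ begins with $\pi$, and that $\Phi(s^*,m^*)=(s^*,m^*+2Ju)$ is feasible. We claim that this last candidate is optimal for $T_\pi H$.

If not, some $(s,m)$ has $v_H(s,m)<v_H(s^*,m^*)$ and a feasible image under $\Phi$. For large $n$ we have $|2Ju|\le3n$, so $|m|\le4n$ and $(s,m)$ is good. By the third condition, $\Phi$ moves $m$ by at most $3\theta n$. By the second, $(s,m)$ was therefore already feasible. This contradicts the optimality of $(s^*,m^*)$ and proves the claim.

*Step 4: conclusion.* Let $0\le f\le1$ be continuous with compact support in $O$. For large $n$, the candidate $(s^*,m^*+2Ju)$ is feasible whenever $f((m^*+2Ju)/n)>0$. Step 3 then gives
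$$\mathbb E\Big[\mathbf 1_G\,\mathbf 1\{s^*\text{ begins with }\pi\}\,f\Big(\frac{m^*+2Ju}{n}\Big)\Big]\le\mathbb E\Big[\mathbf 1\{s^*\text{ begins with }\pi\}\,f\Big(\frac{m^*}{n}\Big)\Big]+o(1).$$
Sum over the finitely many $\pi$, let $n\to\infty$ along the subsequence, and let $\varepsilon\to0$. This yields
$$\int f(y+x)\,\rho(dy)\le\int f(y)\,\rho(dy).$$
If $f(\cdot+x)$ is also supported in $O$, we may apply this inequality to $f(\cdot+x)$ and $-x$ to get equality. So $\rho$ is translation invariant within $O\cap V$, and is therefore a multiple of Lebesgue measure there. By Step 2, it is the uniform law on $\mathcal P$. ∎

**Proof of Theorem 4.** Suppose first that $\bar g(a_k)=\alpha+\beta^\top a_k$ for all $k$. The function $y\mapsto\alpha+\beta^\top y$ has imbalance at most $\|\beta\|D_n=O_p(\sqrt n)$. The remainder of $\bar g$ vanishes on the atoms, so its imbalance is $o_p(n)$ by Lemma 3. Consistency follows from (2).

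For the converse, suppose that $\bar g$ is not affine on the atoms. Then some $x\in V$ has $\sum_kx_k\bar g(a_k)\ne0$, and we scale it so that $|x|_p=3/4$.

*Case 1: $p_0>0$.* Fix $\gamma>0$ and a nonzero $u\in\mathbb Z_0^K$. Within any bounded region, the atoms for which $\|Au\|\le|u|^{2-K-\gamma}$ have measure $O(|u|^{1-K-\gamma})$. This is summable over the lattice $\mathbb Z_0^K$, which has rank $K-1$. Each exact relation $Au=0$ has measure zero. By the Borel–Cantelli lemma, for almost all atoms there is $c_\gamma>0$ such that
$$\|Au\|\ge c_\gamma|u|^{2-K-\gamma}\qquad\text{for all nonzero }u\in\mathbb Z_0^K.\tag{6}$$
Thus Assumption 2 holds, and Theorem 3 gives a nondegenerate limit for $\hat\tau_n-\tau$.

*Case 2: $p_0=0$.* Let $q=K-1-d\ge1$. A vector $u$ with coordinate sum zero is determined by $u'=(u_1,\dots,u_d)$ and $u''=(u_{d+1},\dots,u_{K-1})$. For almost all atoms we can write
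$$Au=B(u'+\Theta u''),$$
where $B$ is invertible and $\Theta$ is a $d\times q$ matrix. Consider the lattices of covolume one
$$\mathcal L_t=\Big\{\big(t^{q/d}(u'+\Theta u''),\ u''/t\big):u\in\mathbb Z_0^K\Big\}\subset\mathbb R^d\times\mathbb R^q.$$

We use the following known fact (see Kleinbock et al., 2017). For Lebesgue almost every $\Theta$, the orbit $\mathcal L_t$ equidistributes, in the time $\log t$, with respect to the invariant probability measure on lattices of covolume one. That measure has full support, so every such lattice is a limit point of $\mathcal L_t$ as $t\to\infty$. By Fubini's theorem this holds for almost all atoms. We may restrict $t$ to even integers, since rounding $t$ changes $\mathcal L_t$ by a linear map that tends to the identity.

Because $x'=-\Theta x''$, we have $x''\ne0$. Complete $(0,x'')$ to a basis of $\mathbb R^d\times\mathbb R^q$ using vectors whose first blocks are linearly independent over $\mathbb Q$. Rescale the added vectors by a common factor so that the basis generates a lattice $\mathcal L$ of covolume one. The only points of $\mathcal L$ with first block zero are then the integer multiples of $(0,x'')$.

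Along some sequence of even $n$, we have $\mathcal L_n=T_n\mathcal L$ for linear maps $T_n$ tending to the identity. Let $u_n\in\mathbb Z_0^K$ correspond to the point $T_n(0,x'')$. Then
$$u_n/n\to x\qquad\text{and}\qquad n^{q/d}Au_n\to0.$$
Also $u_n\not\equiv0$, because $u_n$ belongs to a basis of $\mathbb Z_0^K$.

By (3), with probability tending to $2^{1-K}$ we have $\mathbf n\equiv u_n$ and $0.9np_k\le n_k\le1.1np_k$ for all $k$. On this event $u_n$ is feasible for large $n$, so $\|Am\|\le\|Au_n\|$. The point of $\mathcal L_n$ corresponding to $m$ therefore lies in a fixed bounded set, and its first block tends to zero. The same holds for its preimage under $T_n$.

A bounded set contains finitely many points of $\mathcal L$. For large $n$, the preimage must therefore have first block exactly zero, and so $m=ju_n$ for an integer $j$. Feasibility gives $|j|\le1$, and parity excludes $j=0$. Thus $m=\pm u_n$.

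By (2), along this sequence and with probability tending to at least $2^{1-K}$, the error $|\hat\tau_n-\tau|$ is within $o(1)$ of $|\sum_kx_k\bar g(a_k)|>0$. Hence $\hat\tau_n$ is inconsistent. ∎
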